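# Under-Relaxation and Total Price Movement in Asynchronous Methods for Convex Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asynchronous dual relaxation for the strictly convex network flow problem can cycle when the optimal prices are not unique. We study the under-relaxed method, in which a processor moves its price at most a fraction $\gamma<1$ of the way to the nearest minimizing point. We assume that a dual optimal solution exists, and that a sample of a neighbor's price is used only within the next $B$ computations of the processor receiving it. No bound is placed on delays or on relative processor speeds. We show that the total distance traveled by the prices is at most a constant times their initial distance from an optimal price vector. The constant depends only on $B$, $\gamma$ and the number of nodes, and not on the arc costs. Hence the prices converge from any starting point, and the limit is optimal if each processor's stepsizes have infinite sum.

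## 1. Introduction

Let a directed graph have nodes $1,\dots,N$ and arc set $A$, and consider the problem

$$\text{minimize}\ \sum_{(i,j)\in A} g_{ij}(f_{ij})\qquad\text{subject to}\ \sum_{(m,i)\in A} f_{mi}=\sum_{(i,j)\in A} f_{ij}\quad\forall i. \tag{1}$$

Following Bertsekas and El Baz [1], we assume that (1) is feasible and that:

a) each $g_{ij}:R\to(-\infty,+\infty]$ is strictly convex and lower semicontinuous;

b) its conjugate $g^*_{ij}$ is real valued.

Then $\nabla g^*_{ij}$ exists and is continuous and nondecreasing. The dual problem is to minimize

$$q(p)=\sum_{(i,j)\in A} g^*_{ij}(p_i-p_j) \tag{2}$$

over price vectors $p$. Every dual optimal solution gives the optimal flow through $f_{ij}=\nabla g^*_{ij}(p_i-p_j)$. We fix $p_N=0$.

In the asynchronous relaxation method (ARM) of [1], each node has a processor that minimizes $q$ along its own price, using possibly outdated prices of its neighbors. It is shown in [1] that the method converges from every starting point if the dual solution is unique. A three-node example shows that otherwise two processors may exchange their prices forever.

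The processors in that example take full steps. Suppose that they take shorter ones, and ask for new prices between steps, while delays and speeds remain arbitrary. *How far can the prices then travel?* It is not evident that they converge. Outdated information can increase the dual cost, and a fast part of the network may perform any number of iterations while a slow processor completes one.

We show that the total distance traveled is finite, with a bound that is independent of the costs and of the timing. The stepsize bound may be any number below one, and need not be adapted to the age of the information.

With current information, convergence of relaxation was established by Bertsekas, Hosein and Tseng [2]. Amir, Nazarov and Peres [3] give rates for $\ell^p$ energies in that setting. The closest earlier result is that of Tseng, Bertsekas and Tsitsiklis [4] (see also [5], Chapter 7). They prove convergence of the under-relaxed method under partial asynchronism, where both the delays and the intervals between computations are bounded. Our hypothesis is weaker, and our conclusion is stronger. Their argument rests on nonexpansiveness in the maximum norm, which does not suffice under our hypothesis (Example 2).

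Hannah and Yin [6] allow unbounded delays for Euclidean nonexpansive mappings, with random choice of coordinates and stepsizes tied to the delays. Finite length is usually derived from a descent property and a Kurdyka–Łojasiewicz inequality [7], and we have neither. For general smooth convex functions, even exact coordinate minimization in the plane need not converge (Bolte and Pauwels [8]).

Two devices in our proof have earlier counterparts. The function $\Pi$ of Step 2 plays the role of the mean width used by Manselli and Pucci [9] for steepest descent curves. The function $E$ of Step 4 is a cut energy of the kind used for symmetric threshold networks by Goles and Olivos [10]. Our proof uses compactness and gives no explicit upper bound on the constant. Lower bounds are given in Section 4.

Subscripts denote nodes and superscripts denote iterations. We write $\|\cdot\|$ for the maximum norm and $1_S$ for the indicator vector of a set $S$.

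## 2. Structure of the Relaxation Mappings

For $i\ne j$ let $\phi_{ij}(t)=\nabla g^*_{ij}(t)-\nabla g^*_{ji}(-t)$, where the term of an absent arc is omitted. This is the net flow from $i$ to $j$ when $p_i-p_j=t$. We use only the following properties:

$$\phi_{ij}\ \text{is continuous and nondecreasing},\qquad \phi_{ji}(-t)=-\phi_{ij}(t). \tag{3}$$

We call any family satisfying (3) a *network*. The class of networks is preserved when the prices are scaled or individually translated. It includes problems with node supplies, which can be added as constants to the functions $\phi_{iN}$.

The *surplus* of node $i$ is $r_i(p)=-\partial q/\partial p_i=-\sum_{j\ne i}\phi_{ij}(p_i-p_j)$. For a set $S$, (3) gives

$$r_S(p):=\sum_{i\in S}r_i(p)=-\sum_{i\in S,\ j\notin S}\phi_{ij}(p_i-p_j). \tag{4}$$

Let $R_i(p)$ be the set of values of the $i$th price at which $r_i$ vanishes, the other prices being those of $p$.

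**Assumption 1:** The dual problem has an optimal solution.

We do not require the solution set to be compact. Let $T_i(p)$ be the point of $R_i(p)$ nearest to $p_i$. We call it the *target* of node $i$.

**Proposition 1:** Under Assumption 1, $T_i$ is well defined and $|T_i(p)-T_i(p')|\le\|p-p'\|$.

**Proof:** Let $p^*$ be optimal. Then $r_i(p)\ge0$ if $p_i-p_i^*\le p_j-p_j^*$ for all $j$, and $r_i(p)\le0$ if the opposite inequalities hold. So $R_i(p)$ is a nonempty closed interval. With $e=\|p-p'\|$ we have, for every $v$,

$$\sum_j\phi_{ij}(v-e-p'_j)\le\sum_j\phi_{ij}(v-p_j)\le\sum_j\phi_{ij}(v+e-p'_j).$$

Hence corresponding endpoints of $R_i(p)$ and $R_i(p')$ are both infinite or differ by at most $e$. The result follows because $T_i(p)$ is the median of $p_i$ and the two endpoints. Q.E.D.

Call a network *strict* if every $\phi_{ij}$ is strictly increasing and onto $R$. In a strict network $R_i(p)$ is a single point, and the inequality of Proposition 1 holds by the same proof. For nonempty $S$ with $N\notin S$ there is also a unique number $\delta_S(p)$ such that

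$$r_S\big(p+\delta_S(p)1_S\big)=0.$$

It has the sign of $r_S(p)$.

**Proposition 2:** In a strict network, if $u_i-u_j\ge g$ for all $i\in S$ and $j\notin S$, then

$$\delta_S(p+u)\le\delta_S(p)-g. \tag{5}$$

In particular, $|\delta_S(p)-\delta_S(p')|\le2\|p-p'\|$.

**Proof:** By (4), $r_S(p+u+(\delta_S(p)-g)1_S)\le r_S(p+\delta_S(p)1_S)=0$, which gives (5). For the last statement take $g=-2\|u\|$. Q.E.D.

## 3. Convergence Analysis of Under-Relaxed Asynchronous Relaxation

Number the computations $k=0,1,\ldots$ in order of completion, breaking ties arbitrarily. Let $p^k$ be the vector of prices held by their owners just before computation $k$ is completed. This computation is performed by a node $i=i(k)\ne N$, using buffer contents

$$\tilde p^k_j=p_j^{\tau_j(k)},\qquad \tau_j(k)\le k.$$

We put $\tau_j(k)=k$ if $j=i$ or if $j$ is not adjacent to $i$. The initial buffer contents are represented by finitely many vectors $p^k$ with $k<0$. The computation sets

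$$p_i^{k+1}=p_i^k+\gamma_k\big(T_i(\tilde p^k)-p_i^k\big) \tag{6}$$

and leaves the other prices unchanged.

**Assumption 2:** There are $\gamma\in(0,1)$ and an integer $B\ge1$ such that, for every $k$:

a) $0\le\gamma_k\le\gamma$;

b) for every $j$, at most $B$ of the computations $l$ with $\tau_j(k)\le l\le k$ are performed by node $i(k)$.

Part b) counts only the processor's own computations. It holds with $B=1$ if each processor requests its neighbors' prices, waits for the replies, computes, and repeats. The replies may take arbitrarily long and may refer to different instants, and the neighbors need not wait. Part b) also holds under partial asynchronism.

The following is our main result.

**Proposition 3:** There is a constant $C$, depending only on $N$, $B$ and $\gamma$, such that under Assumptions 1 and 2, for all $0\le k'<k''$,

$$\sum_{k=k'}^{k''-1}\|p^{k+1}-p^k\|\ \le\ C\max_{k'\le k,\,l\le k''}\|p^k-p^l\|. \tag{7}$$

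We first derive its consequence for convergence.

**Proposition 4:** Let Assumptions 1 and 2 hold. Let $p^*$ be a dual optimal solution and let $D=\max_{k\le0}\|p^k-p^*\|$. Then

$$\sum_{k\ge0}\|p^{k+1}-p^k\|\le 2CD.$$

So $p^k$ converges, and at most $2CD/\varepsilon$ computations change a price by $\varepsilon$ or more. At the limit, the surplus is zero at every node whose stepsizes have infinite sum. If this holds for all nodes $i\ne N$, the limit is dual optimal.

**Proof:** Since $T_i(p^*)=p_i^*$, Proposition 1 and induction give $\|p^k-p^*\|\le D$ for all $k$. Now (7) gives the bound, and hence a limit $p^\infty$.

Suppose that the stepsizes of node $i$ have infinite sum. By Assumption 2b), $\tau_j(k)\to\infty$ along its computations, so $T_i(\tilde p^k)-p_i^k$ tends to $T_i(p^\infty)-p_i^\infty$. This number is zero, since otherwise $p_i$ would travel an infinite distance. Thus $r_i(p^\infty)=0$. Finally, the $N$ surpluses sum to zero, so $r_N$ vanishes if all the others do. Q.E.D.

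**Proof of Proposition 3:** We suppose that no constant exists, and magnify a sequence of counterexamples to obtain a family of recurrent price curves. We then show that repeated passages between the extreme prices of these curves would strictly decrease a function on a finite set.

*Step 1: Reductions.* Only finitely many computations are involved in (7). Delete those that change no price; this preserves Assumption 2.

Let $\gamma'=(1+\gamma)/2$. If computation $k$ changes $p_i$ by $\Delta$, then $p_i^k+\Delta/\gamma'$ lies strictly between $p_i^k$ and the target. At that point the surplus computed from $\tilde p^k$ is nonzero and has the sign of $\Delta$. These finitely many strict inequalities persist if we add $\theta t$ to every $\phi_{ij}(t)$, with $\theta>0$ small. The same prices then satisfy (6) in a strict network, with stepsizes in $(0,\gamma')$.

We may therefore assume that the network is strict and that every computation changes a price. We rename $\gamma'$ as $\gamma$ and put $\kappa=(1-\gamma)^B$.

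Two facts follow from (6). First, if computation $k$ raises $p_i$, then

$$\sum_j\phi_{ij}(v-\tilde p^k_j)<0\qquad\text{for all } v\in[p_i^k,p_i^{k+1}]. \tag{8}$$

Second, suppose that the prices and targets of node $i=i(k)$ are at most $b$ during computations $\tau_j(k),\dots,k$. Each computation of $i$ multiplies $b-p_i$ by at least $1-\gamma$, so Assumption 2b) gives

$$b-p_i^{k+1}\ge\kappa\,(b-p_i^l),\qquad \tau_j(k)\le l\le k+1. \tag{9}$$

Both facts have mirror images for decreasing prices.

*Step 2: A minimal counterexample.* Call a block of consecutive computations a *segment*. Its *length* $\Lambda$ is the left side of (7). Its *box* is the smallest product of intervals containing its price vectors, and its *size* $d$ is the longest side of the box. Let $V$ be the set of nodes that compute in it. A nonempty set $S\subseteq V$ is *definite* if $r_S$ has no zero in the box.

Suppose that $\Lambda/d$ is unbounded. Choose the smallest $n$ for which it is unbounded over segments with $|V|=n$. Then choose the largest $m$ for which it is unbounded over such segments with exactly $m$ definite sets. There is a constant $C_1$ such that $\Lambda\le C_1d$ for all segments having $|V|<n$, or having $|V|=n$ and more than $m$ definite sets.

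Take a sequence of segments, in possibly different networks, with $|V|=n$, with $m$ definite sets, and with $d=1$ and $\Lambda\to\infty$. We may assume that $V$ and the definite sets are the same for all of them. For the rest of this step consider one such segment.

Divide it into *rounds*. The first round starts with the segment. If a round starts at index $k_1$, the next starts at the least $k_2>k_1$ such that all computations of the segment from $k_2$ on have every $\tau_j\ge k_1$. If the round contains more than one computation, its last computation has some $\tau_j<k_1$. The node performing it therefore computes at most $B$ times in the round. Between these computations fewer than $n$ nodes compute. Hence

$$\text{length of a round}\le C_2\cdot(\text{size of the round}),\qquad C_2=B(1+C_1). \tag{10}$$

Join successive price vectors by line segments, and let $y:[0,\Lambda]\to R^N$ be the resulting path, parametrized by length. From now on *time* means this parameter. Computations and rounds occupy closed time intervals. The *sampling time* of $\tilde p^k_j$ is the time at which $y$ is at the vertex $p^{\tau_j(k)}$. Define

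$$\Pi(s)=\sum_i\Big(\max_{s'\ge s}y_i(s')-\min_{s'\ge s}y_i(s')\Big).$$

This function is continuous and nonincreasing, with values in $[0,N]$.

We claim that if $S$ is definite, and $I,I'$ are rounds contained in $[s_1,s_2]$, then

$$\min_I y_i\le\max_{I'}y_i+\Pi(s_1)-\Pi(s_2)\qquad\text{for some } i\in S. \tag{11}$$

Suppose that $r_S>0$ on the box. Let $L(s)$ be the coordinatewise minimum of $y$ from time $s$ on, and let $L$ be its value at the start of $I$. Some $i\in S$ must attain $L_i$ during $I$. Otherwise each $i\in S$ first reaches $L_i$ by a decrease in a later round, using buffer contents $\tilde p\ge L$. The mirror image of (8) then gives $r_i(L)<0$ for all $i\in S$, contradicting $r_S(L)>0$.

For this $i$ we have $\min_Iy_i=L_i$. The function $L_i(s)$ varies by at most $\Pi(s_1)-\Pi(s_2)$ on $[s_1,s_2]$, and at the start of $I'$ it is at most $\max_{I'}y_i$. This proves (11). If $r_S<0$, argue in the same way with maxima and the round $I'$.

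Next define a local scale. Let $\epsilon(s)$ be the largest of the following numbers: the lengths of the rounds containing $s$, and the values $|\delta_S(y(s))|$ for nonempty $S\subseteq V$ that are not definite. Each such $\delta_S$ vanishes somewhere in the box. So Proposition 2 and (10) give $0<\epsilon(s)\le C_2+2$. Also, $\epsilon$ is upper semicontinuous.

There is a constant $c>0$ such that, whenever the interval below lies in $[0,\Lambda]$,

$$\text{the size of } y \text{ on } [s-\epsilon(s),\,s+\epsilon(s)] \text{ is at least } c\,\epsilon(s). \tag{12}$$

If $\epsilon(s)$ is the length of a round, this follows from (10). If $\epsilon(s)=|\delta_S(y(s))|$, consider the arc of length $\epsilon(s)/2$ centered at $s$. By Proposition 2, $r_S$ has no zero in its box. The complete computations in this arc therefore form a segment to which the constant $C_1$ applies. There are also at most two partial computations. Thus $\epsilon(s)/2$ is at most $C_1+2$ times the size of the arc.

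*Step 3: Passage to a limit.* We use the maximal inequality ([11], Theorem 7.4). For a finite measure $\mu$ on $R$, the points $s$ such that $\mu((s-h,s+h))>2\lambda h$ for some $h>0$ form a set of Lebesgue measure at most $3\mu(R)/\lambda$. Take $\mu=-d\Pi$ and $\lambda=12N/\Lambda$. We obtain a point $s_0$ in the middle third of $[0,\Lambda]$ such that $\Pi$ decreases by at most $24Nh/\Lambda$ within distance $h$ of $s_0$, for every $h$.

Put $K=\sqrt\Lambda$. Let $s^*$ maximize $\epsilon(s)-|s-s_0|/K$, and write $\epsilon^*=\epsilon(s^*)$. Then $|s^*-s_0|\le K\epsilon^*$. On the interval $|s-s^*|\le K\epsilon^*$ we have $\epsilon\le2\epsilon^*$, and $\Pi$ decreases by at most $48N\epsilon^*/K$. For large $\Lambda$ this interval is at distance at least $\Lambda/4$ from both ends of the segment.

Move the origins of time and price to $s^*$ and $y(s^*)$, and divide both by $\epsilon^*$. Indexing the segments by $\nu$, we obtain 1-Lipschitz paths $y^\nu$ on $[-K_\nu,K_\nu]$, with $K_\nu\to\infty$. On these intervals $\epsilon^\nu\le2$, $\epsilon^\nu(0)=1$, and the decrease of $\Pi^\nu$ tends to zero. Rounds have length at most 2. So on any bounded interval, for large $\nu$, every subinterval of length 4 contains a round, and every sampling time precedes the computation using it by at most 4.

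Pass to a subsequence along which $y^\nu\to y$, and $\delta^\nu_S\to\delta_S$ for each nondefinite $S$, uniformly on bounded sets. Inequality (5) holds for the limits. By (12), $y$ is not constant.

Let $X$ be the closure of the set of time shifts of $y$, under uniform convergence on bounded intervals. By (11) and (12), all curves $w,w'\in X$ have these properties:

(i) If $S$ is not definite, then $|\delta_S(w(0))|\le2$, and $\delta_S(w(0))=0$ if $w$ is constant.

(ii) If $S$ is definite, then $\min_{[0,4]}w_i\le\max_{[0,4]}w'_i$ for some $i\in S$.

(iii) Given a bounded interval and $\eta>0$, for all large $\nu$ a shift of $y^\nu$ is within $\eta$ of $w$ on that interval.

Let $u=w(0)-w'(0)$, and suppose that $\bar u=\max_iu_i>0$. The coordinates of $u$ outside $V$ are zero. By taking the largest gap between consecutive nonnegative values of $u$, we find a set $S\subseteq V$ such that $u_i\ge\bar u/N$ and $u_i-u_j\ge\bar u/N$ for all $i\in S$, $j\notin S$.

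If $S$ is not definite, (5) and (i) give $\bar u/N\le4$. If it is definite, (ii) gives $\bar u/N\le8$. If both curves are constant, the same arguments give $\bar u\le0$. Hence $X$ is uniformly bounded, and so compact, and it contains at most one constant curve.

Every nonempty compact shift-invariant set contains a minimal one. In a minimal set, each curve is a limit of shifts of any other, both as time tends to $+\infty$ and as it tends to $-\infty$. We distinguish two cases.

*Case 1:* Some minimal subset of $X$ contains a nonconstant curve. Let $Y$ be this subset.

*Case 2:* All minimal subsets consist of constant curves. Let $Y=X$, and let $w^0$ be the unique constant curve.

Let $a>0$ be the longest side of the box of $\{w(0):w\in Y\}$. Call a node *full* if its side has length $a$. Translate the prices individually so that full nodes have range $[0,a]$ and the other ranges lie in $(0,a)$. Every full node attains both $0$ and $a$ on curves of $Y$.

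In Case 1, choose $w^0\in Y$ so that $w^0(0)$ has as few coordinates in $\{0,a\}$ as possible. In both cases put $z=w^0(0)$. In both cases, $w^0$ is a limit of shifts of every curve of $Y$ in both directions of time. In Case 2 this holds because each set of such limits contains a minimal set.

We need one more property.

(iv) Given $\eta>0$, for all large $\nu$, every full node $i$ satisfies $-3\eta\le T^\nu_i(x)\le a+3\eta$ for all $x\in[-\eta,a+\eta]^N$.

Indeed, on some curve of $Y$ the price of $i$ decreases to a value below $\eta$. If $z_i>0$, take a curve on which it reaches $0$. If $z_i=0$, take one on which it reaches $a$ and later returns near $z_i$. By (iii), for large $\nu$ some computation of $i$ has a target below $\eta$ and uses buffer contents in $[-\eta,a+\eta]^N$. Proposition 1 now gives the upper bound. The lower bound is symmetric.

*Step 4: A cut inequality.* A *labeling* is a set $Z$ of nodes, called *high*; the other nodes are *low*. It is *compatible* with $x\in[0,a]^N$ if nodes with $x_i=a$ are high and nodes with $x_i=0$ are low. For $\sigma>0$ define

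$$E^\nu(Z)=\sum_{i\in Z,\ j\notin Z}\phi^\nu_{ij}(\sigma).$$

Let $w\in Y$ and $s_1<s_2$, and let $Z$ be compatible with $w(s_1)$. As time runs from $s_1$ to $s_2$, let a low node become high when its price reaches $a$, and a high node become low when its price reaches $0$. Let $Z'$ be the final labeling. We claim that for every sufficiently small $\sigma$, and then for all large $\nu$,

$$E^\nu(Z')\le E^\nu(Z),\quad\text{with strict inequality if any label changes along the way.} \tag{13}$$

There are finitely many changes, since $w$ is Lipschitz. Move each change slightly earlier, to a time at which the node's price is in $(0,a)$, making all these times distinct. The changes of node $i$ divide $[s_1,s_2]$ into closed intervals, which we call its *sojourns*.

For small $\sigma$ we have $w_i\ge3\sigma$ on high sojourns and $w_i\le a-3\sigma$ on low ones. In every sojourn except the first, $w_i$ reaches $a$ if the sojourn is high, and $0$ if it is low.

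Put $\eta=\kappa\sigma/4$, and take $\nu$ large enough for (iv). By (iii) we may shift $y^\nu$ so that it is within $\eta$ of $w$ on $[s_1-10,s_2+2]$. We now omit $\nu$ from $\phi$ and $E$.

Consider a high sojourn of $i$, other than its first sojourn, starting at time $s'$. Let $v\ge a-\eta$ be the maximum of $y_i^\nu$ on it. This maximum is first reached during a computation $k$ that raises $p_i$.

All the sampling times of computation $k$ are later than $s'$. Otherwise (iv) allows us to apply (9) with $b=a+3\eta$, and we obtain

$$\kappa\sigma=4\eta\ge b-v\ge\kappa\big(b-y_i^\nu(s')\big)\ge3\kappa\sigma,$$

which is false. So the sampling times lie within the sojourn.

Associate with this sojourn the *terms* $\phi_{ij}(v-\tilde p^k_j)$, $j\ne i$. By (8) their sum is negative. Give the term for $j$ the *nominal value* $\phi_{ij}(\sigma)$.

Treat a low sojourn other than the first in the same way, with $v\le\eta$ the minimum. Its terms are $\phi_{ji}(\tilde p^k_j-v)$, with nominal values $\phi_{ji}(\sigma)$. Again their sum is negative, and the sampling times lie within the sojourn.

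To prove (13), it suffices to show for each pair $\{i,j\}$ that the terms belonging to the pair sum to at least its contribution to $E(Z')-E(Z)$. Put

$$W=\phi_{ij}(\sigma)+\phi_{ji}(\sigma)=\phi_{ij}(\sigma)-\phi_{ij}(-\sigma)>0.$$

The changes of $i$ and $j$ divide $[s_1,s_2]$ into *cells*. A cell is *agreeing* if the two labels are equal in it. Let $M$ be the number of agreeing cells other than the initial cell, and let $\Sigma$ be the sum of the nominal values of the pair's terms.

Each label change starts one cell and gives rise to one term. If the new cell is not agreeing, the pair's contribution to $E$ changes by the nominal value of that term. If it is agreeing, the contribution changes by the nominal value minus $W$. So the pair's contribution to $E(Z')-E(Z)$ is exactly $\Sigma-MW$.

Now assign each term to the cell containing its sampling time. A cell receives at most one term from each of the two nodes, and the initial cell receives none. There are three possibilities for a cell that receives a term.

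* The cell is not agreeing. The argument of each term is then at least $3\sigma-2\eta\ge\sigma$, so each term is at least its nominal value.

* The cell is agreeing and receives one term. Its argument is at least $-2\eta\ge-\sigma$, so the term is at least its nominal value minus $W$.

* The cell is agreeing and receives two terms. Suppose that both nodes are high, with sojourn maxima $v_i$ and $v_j$. The two sampled prices do not exceed these maxima, so by (3) the terms sum to at least
$$\phi_{ij}(v_i-v_j)+\phi_{ji}(v_j-v_i)=0.$$
This equals the sum of their nominal values minus $W$. If both nodes are low, use the sojourn minima in the same way.

The pair's terms therefore sum to at least $\Sigma-MW$. This proves (13).

*Step 5: The contradiction.* Fix a full node $i_0$ and a curve $w\in Y$ with $w_{i_0}(0)=a$. Choose $s_1<0<s_2$ at which the shifts of $w$ are close to $w^0$. Specifically, we require that any coordinate of $w(s_1)$ or $w(s_2)$ lying in $\{0,a\}$ has the same value in $z$. In Case 2 we also require that $\|w(s)-z\|<a$ on $[s_2-4,s_2]$.

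Let $Z$ be any labeling compatible with $z$. It is compatible with $w(s_1)$, so Step 4 produces a labeling $Z'$ compatible with $w(s_2)$. In Case 1, the choice of $w^0$ implies that $w(s_2)$ and $z$ have the same coordinates in $\{0,a\}$. So $Z'$ is compatible with $z$.

In Case 2 we may have to correct $Z'$. Suppose that $H=\{i\notin Z':z_i=a\}$ is nonempty. If $H$ were definite, (ii) applied to $w^0$ and $w$ would show that some $i\in H$ reaches $a$ during $[s_2-4,s_2]$. It cannot reach $0$ in that interval, so it would belong to $Z'$, a contradiction. Thus $H$ is not definite, and $\delta_H(z)=0$ by (i).

It follows that $r^\nu_H(z-\sigma1_H)>0$ for large $\nu$. For small $\sigma$, every $j\notin Z'\cup H$ has $z_j\le a-2\sigma$. Using (3) and (4), we obtain

$$E^\nu(Z'\cup H)-E^\nu(Z')=\sum_{i\in H}\Big(\sum_{j\notin Z'\cup H}\phi^\nu_{ij}(\sigma)+\sum_{j\in Z'}\phi^\nu_{ij}(-\sigma)\Big)\le-r^\nu_H(z-\sigma1_H)<0.$$

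By the symmetric argument, we can then make low all high nodes with $z_i=0$, strictly decreasing $E^\nu$ if there are any. The resulting labeling is compatible with $z$.

Now repeat the whole construction with a curve on which $i_0$ reaches $0$. The two constructions in succession map the nonempty finite set of labelings compatible with $z$ into itself. Node $i_0$ is high at some moment of the first and low at some moment of the second, so some label always changes. Only finitely many instances of (13) and of the correction are involved, so one choice of $\sigma$ and $\nu$ serves for all of them. The map therefore strictly decreases $E^\nu$ at every labeling of this finite set, which is impossible. Q.E.D.

The bound of Proposition 3 also holds when node $N$ takes part in the iteration. To see this, add an isolated node and fix its price instead.

## 4. Examples

The first example shows that neither part of Assumption 2 can be dropped. Its scheme of increasingly long phases is familiar from [5], Section 7.1.

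**Example 1:** In the three-node network of [1], the arc costs are $g_{12}(f)=f^2$ and $g_{23}(f)=g_{31}(f)=|f|+f^2$. For $p_3=0$ and $p_1,p_2\in[-1,1]$ we have $T_1(p)=p_2$ and $T_2(p)=p_1$.

Start from $(-1,1)$. In phase $m$, let each processor perform $B_m$ computations with stepsize $\gamma$, using the other's price from the start of the phase. This multiplies $p_1-p_2$ by $2(1-\gamma)^{B_m}-1$. With $\gamma=1$ and $B_m=1$ we recover the cycle of [1]. With any $\gamma<1$, the prices fail to converge if $\sum_m(1-\gamma)^{B_m}<1/2$.

The next example shows that the monotonicity used in [1] and the nonexpansiveness used in [4] do not imply our result. The antisymmetry in (3) is essential.

**Example 2:** Let $T_1(x)=x_2$, $T_2(x)=x_3$ and $T_3(x)=x_1$. These mappings are monotone and nonexpansive. Starting from $(0,0,1)$, exact updates in the order $2,3,1,2,3,1$ pass through six distinct vectors and return to the start.

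Repeat this cycle forever, replacing the $m$th update by $b_m$ computations with stepsize $\gamma$ and current information. Assumption 2 holds with $B=1$. If $\sum_m(1-\gamma)^{b_m}<1/2$, the accumulated deviation from the cycle stays below a number less than $1/2$, so the iteration does not converge.

Finally, oscillations like those of Example 1 can drive one another, so that their durations multiply.

**Proposition 5:** Let $N=2J+1$ and $\kappa=(1-\gamma)^B$. The constant of Proposition 3 satisfies $C\ge M^J$, where $M=\lfloor1/(16J\kappa)\rfloor$.

**Proof:** Write $0$ for node $N$. For $j=1,\dots,J$, give arc $(2j-1,2j)$ the function $\nabla g^*(t)=\theta^{3j+1}t$. Give arc $(2j-2,2j-1)$ the function equal to $\theta^{3j}t$ for $t\ge0$ and to $\theta^{3j+2}t$ for $t\le0$. Start with $p_1=1$ and all other prices zero, and use stepsize $\gamma$. All prices remain in $[0,1]$. As $\theta\to0$, uniformly on this cube,

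$$T_{2j}(p)=p_{2j-1}+o(1),\qquad T_{2j-1}(p)=\max\{p_{2j-2},p_{2j}\}+o(1).$$

Put $l_j=j/(4J)$. A *pulse* of node $2j$ is a passage of its price from at most $l_j$ to at least $1-l_j$ and back. A *phase* of pair $j$ consists of $B$ computations by each of the nodes $2j-1$ and $2j$, using prices from the start of the phase.

Suppose that $p_{2j-2}\le l_{j-1}$ and $p_{2j}\le l_{j-1}+o(1)$, while $p_{2j-1}\ge1-l_{j-1}-o(1)$. Each phase exchanges the high and the low price of the pair. It weakens the bound on each by at most $\kappa+o(1)$. Since $2M\kappa\le1/(8J)$, a run of $2M$ phases produces $M$ pulses of node $2j$ when $\theta$ is small. This applies at the outset to $j=1$.

For $j>1$, each pulse of node $2j-2$ can be used to set up these conditions, by inserting computations between the phases of pair $j-1$.

1. At the start of the pulse, let pair $j$ compute with current information for a long time. By Proposition 4 its two surpluses tend to zero, which brings both its prices within $O(\theta)$ of $p_{2j-2}$.
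2. At the top of the pulse, let node $2j-1$ alone compute for a long time. Its price comes within $o(1)$ of $p_{2j-2}$.
3. At the end of the pulse, run $2M$ phases of pair $j$.

Assumption 2 holds throughout. Node $2J$ makes $M^J$ pulses, each of length at least 1, while all prices stay in $[0,1]$. Q.E.D.
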